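\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\PSD}{\mathbb{S}_{+}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\parrow}{\xrightarrow{\mathrm{pr}}}
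\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of State Evolution for the Matrix Tensor Product Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the state evolution theorem of Rossetti and Reeves for approximate message passing (AMP) in the matrix tensor product model. It covers non-separable denoisers, several views, asymmetric or symmetric noise, and singular covariances. Up to a vanishing error, the iterates are linear combinations of the signal and finitely many independent Gaussian vectors. The coefficients are random and need not converge, but their Gram matrix does, and by compactness this is enough. The proof is then one induction on the original iterates. It uses no earlier AMP theorem, embedding, auxiliary algorithm, matrix inverse, perturbation argument, or operator norm bound on the noise.
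\end{abstract}

\section{Introduction}

Approximate message passing (AMP) owes much of its use in low-rank matrix estimation to \textit{state evolution} (SE): in high dimension the iterates behave like observations of the signal in Gaussian noise, with parameters given by a deterministic recursion \cite{bolthausen,bayati}. Rossetti and Reeves \cite[Theorem 1]{rossetti} established such a result for the \textit{matrix tensor product} (MTP) model of \cite{reeves2020}. Their proof symmetrizes the model, embeds all views in one larger matrix, and removes the spike by comparison with an oracle recursion. It then invokes a theorem of Gerbelot and Berthier \cite{gerbelot}, which carries the main difficulty. That theorem extends the argument of Berthier, Montanari and Nguyen \cite{berthier}, based on Gaussian conditioning, an auxiliary ``Long AMP'' recursion, and a random perturbation that makes certain Gram matrices invertible and is removed at the end. The same difficulty with singular Gram matrices is behind the rank stability theory of \cite{yang}.

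More direct approaches orthogonalize the vectors by which the noise is multiplied. Lu \cite{lu} showed how to generate a Gaussian matrix one direction at a time while an algorithm runs, and \c{C}akmak, Lu and Opper \cite{cakmak} combined this with a Cholesky decomposition to obtain SE for row-wise denoisers. For entry-wise denoisers in the spiked Wigner model, Li and Wei \cite{liwei} expanded the iterates in independent Gaussian vectors and handled the data-dependent coefficients by uniform concentration. For non-separable denoisers, the simplest proof we know is the coupling of Reeves \cite{reeves2025}. It builds a second, Gaussian trajectory from the noise matrix, compares its Gram--Schmidt coefficients with the Cholesky factor of the SE covariance, and returns to the algorithm through a stability estimate. This gives sharp finite-sample bounds for vector iterates, provided that the SE covariance is positive definite. The theorem of \cite{rossetti} makes no such assumption.

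In this work, we prove that theorem from first principles. We keep the orthogonalization: Lemma~\ref{lem:noise} is a version of Lu's construction, and its last identity has a symmetric counterpart in \cite[Section 3.1]{reeves2025}. The idea of arguing uniformly over the coefficients comes from \cite{liwei}. Our simplification is that \emph{the coefficients never have to be identified}. Every matrix $\rho$ with a given Gram matrix $\rho^\top\rho=Q$ produces the same Gaussian law, and these matrices form a compact set whatever the rank of $Q$. A limit that holds for each fixed $\rho$ in this set therefore holds for any random $\rho$ that approaches the set (Lemma~\ref{lem:substitution}). Applied to the iterates themselves, this removes the second trajectory, the stability estimate, the Cholesky comparison and all considerations of rank. The only analytic inputs are the Gaussian Poincar\'e inequality and Gaussian integration by parts for Lipschitz functions.

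\subsection{The matrix tensor product model}

Fix $d,K\in\N$ and coupling matrices $\Gamma_1,\dotsc,\Gamma_K\in\R^{d\times d}$. In the scaling used for AMP, a random signal $\bX\in\R^{n\times d}$ is observed through the views
\begin{align}
 \bY_k=\frac1n\bX\Gamma_k\bX^\top+\frac1{\sqrt n}\bW_k,\qquad k\in[K].
 \label{eq:model}
\end{align}
The algorithm uses each view and its transpose, so we index transposes by negative integers:
\begin{align}
 \cA\coloneqq\{\pm1,\dotsc,\pm K\};\qquad
 \bY_{-k}\coloneqq\bY_k^\top,\quad \bW_{-k}\coloneqq\bW_k^\top,\quad \Gamma_{-k}\coloneqq\Gamma_k^\top.
\end{align}
Then \eqref{eq:model} holds for every index $a\in\cA$. Sums over $a$ always range over $\cA$.

\subsection{Definitions and notation}

Random matrices are bold, the dependence on $n$ is usually suppressed, and limits are as $n\to\infty$. We write $\parrow$ for convergence in probability, $O_p(1)$ for a sequence bounded in probability, and $\PSD^m$ for the positive semi-definite $m\times m$ matrices. A \textit{standard Gaussian matrix} has i.i.d.\ $\Normal(0,1)$ entries, and $\bZ\sim\Normal(0,S\otimes I_n)$ means that the $n$ rows of $\bZ$ are i.i.d.\ $\Normal(0,S)$.

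Matrices with $n$ rows carry the norm $\|x\|_n\coloneqq\|x\|_F/\sqrt n$, and a tuple of such matrices is identified with their concatenation. A sequence $\phi_n:\R^{n\times m}\to\R$ is \textit{uniformly pseudo-Lipschitz} (PL) if, for some $p\ge1$ and $L<\infty$ independent of $n$,
\begin{align}
 |\phi_n(x)-\phi_n(y)|\le L\|x-y\|_n\left(1+\|x\|_n^{p-1}+\|y\|_n^{p-1}\right).
 \label{eq:PL}
\end{align}
A sequence of maps $g:\R^{n\times m}\to\R^{n\times m'}$ is \textit{uniformly Lipschitz} if $\|g(x)-g(y)\|_n\le L\|x-y\|_n$. If $g,h$ are uniformly Lipschitz and $\|g(0)\|_n,\|h(0)\|_n$ are bounded, then each entry of $g(x)^\top h(x)/n$ is uniformly PL, by Cauchy--Schwarz.

\section{Approximate message passing}

\subsection{AMP for the MTP}

The algorithm is specified by an initialization $\bM^0\in\R^{n\times d}$, denoisers $f_t:\R^{n\times d}\to\R^{n\times d}$, and fixed reweighting matrices $A_a^t\in\R^{d\times d}$ for $t\ge1$, $a\in\cA$. The algorithm of \cite{rossetti} is the case $A_{-k}^t=(A_k^t)^\top$. We do not impose this relation, so that the symmetric model is covered as well.

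We use the assumptions of \cite{rossetti}. In them, $\bH=\bX J+\bZ$ and $\bH'=\bX J'+\bZ'$, where $J,J'\in\R^{d\times d}$ and $S\in\PSD^{2d}$ are arbitrary and $(\bZ,\bZ')\sim\Normal(0,S\otimes I_n)$ is independent of $(\bX,\bM^0)$.
\begin{enumerate}[label=$(\mathrm{A\arabic*})$]
 \item \label{A1} The matrices $\bW_1,\dotsc,\bW_K$ are standard Gaussian, independent of each other and of $(\bX,\bM^0)$. For every uniformly PL sequence, $\phi_n(\bX)$ is integrable and $\phi_n(\bX)-\E[\phi_n(\bX)]\parrow0$. The sequence $\E\|\bX\|_n^2$ has a finite limit.
 \item \label{A2} Each $f_t$ is uniformly Lipschitz. For all $s,t\ge1$, the matrices $\frac1n\E[\bX^\top f_t(\bH)]$ and $\frac1n\E[f_s(\bH)^\top f_t(\bH')]$ have finite limits.
 \item \label{A3} Each of $\frac1n\bX^\top\bM^0$, $\frac1n(\bM^0)^\top\bM^0$ and $\frac1n(\bM^0)^\top f_t(\bH)$ converges in probability to the limit of its expectation, which exists and is finite.
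\end{enumerate}

State evolution defines matrices $\bH^t\coloneqq\bX K^t+\bZ^t$ for $t\ge1$. Here $(\bZ^1,\dotsc,\bZ^t)\sim\Normal(0,\Sigma^{[t]}\otimes I_n)$ is independent of $(\bX,\bM^0)$, and $\Sigma^{[t]}$ has $d\times d$ blocks $\Sigma^{s,s'}$, $s,s'\in[t]$. With $\bN^0\coloneqq\bM^0$ and $\bN^t\coloneqq f_t(\bH^t)$, the parameters are given recursively, for $s,t\ge0$, by
\begin{align}
 F^t&\coloneqq\lim_{n\to\infty}\frac1n\E[\bX^\top\bN^t];
 &Q^{s,t}&\coloneqq\lim_{n\to\infty}\frac1n\E[(\bN^s)^\top\bN^t];\label{eq:overlaps}\\
 K^{t+1}&\coloneqq\sum_a\Gamma_aF^t(A_a^{t+1})^\top;
 &\Sigma^{s+1,t+1}&\coloneqq\sum_aA_a^{s+1}Q^{s,t}(A_a^{t+1})^\top.\label{eq:SE}
\end{align}
The limits exist by \ref{A2} and \ref{A3}. For $t\ge1$, the Onsager correction and the expected divergence matrix are
\begin{align}
 B^t\coloneqq\sum_aA_a^{t+1}D^tA_{-a}^t;\qquad
 D^t_{jk}\coloneqq\frac1n\sum_{i=1}^n\E\!\left[\frac{\partial[f_t]_{ij}}{\partial h_{ik}}(\bH^t)\right],\quad j,k\in[d].
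 \label{eq:onsager}
\end{align}
The AMP recursion is
\begin{align}
 \bX^{t+1}=\sum_a\bY_a\bM^t(A_a^{t+1})^\top-\bM^{t-1}(B^t)^\top;\qquad \bM^{t+1}=f_{t+1}(\bX^{t+1}),\qquad t\ge0,
 \label{eq:AMP}
\end{align}
with the correction term absent when $t=0$.

\begin{remark}\label{rem:conventions}
Three points of the formulation in \cite{rossetti} are made precise here. First, the independence of $\bM^0$ from the noise is implicit there. Second, a few time indices in the SE displayed there are misprinted, and \eqref{eq:SE} has the ones dictated by the algorithm.

Third, \eqref{eq:onsager} presumes that $f_t$ is almost surely differentiable at $\bH^t$. By Rademacher's theorem this is automatic when $\Sigma^{t,t}$ is nonsingular. If it fails, we evaluate the formula at $\bH^t+\epsilon\bZ'$, with $\bZ'$ an independent standard Gaussian matrix, and let $D^t$ be any limit point as $\epsilon\downarrow0$ with $n$ fixed. Some such convention is needed: the median of three numbers has zero partial derivatives on the diagonal, although its slope along the diagonal is one. In all cases the entries of $D^t$ are bounded by the Lipschitz constant of $f_t$.
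\end{remark}

\begin{theorem}[{\cite[Theorem 1]{rossetti}}]\label{th:main}
Assume \ref{A1}--\ref{A3}. For every $T\in\N$ and every uniformly PL sequence $\phi_n:\R^{n\times(T+1)d}\to\R$, the iterates \eqref{eq:AMP} satisfy
\begin{align}
 \phi_n(\bX,\bX^1,\dotsc,\bX^T)-\E\!\left[\phi_n(\bX,\bH^1,\dotsc,\bH^T)\right]\parrow0.
\end{align}
\end{theorem}
\begin{proof}
The complete argument is in Appendix~\ref{app:proof}.
\end{proof}

\subsection{The symmetric case}

Now let $\Lambda_1,\dotsc,\Lambda_K$ be symmetric, let $\bG_k=(\bW_k+\bW_k^\top)/\sqrt2$ be independent GOE matrices, and consider
\begin{align}
 \bX^{t+1}=\sum_{k=1}^K\left(\frac1n\bX\Lambda_k\bX^\top+\frac1{\sqrt n}\bG_k\right)\bM^t(A_k^{t+1})^\top-\bM^{t-1}(B^t)^\top;\qquad \bM^{t+1}=f_{t+1}(\bX^{t+1}).
 \label{eq:AMPsym}
\end{align}
The definitions of $\bH^t$, $F^t$, $Q^{s,t}$ and $D^t$ are unchanged, while
\begin{align}
 K^{t+1}=\sum_{k=1}^K\Lambda_kF^t(A_k^{t+1})^\top;\quad
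 \Sigma^{s+1,t+1}=\sum_{k=1}^KA_k^{s+1}Q^{s,t}(A_k^{t+1})^\top;\quad
 B^t=\sum_{k=1}^KA_k^{t+1}D^tA_k^t.
 \label{eq:SEsym}
\end{align}

\begin{theorem}[{\cite[Theorem 2]{rossetti}}]\label{th:sym}
Under \ref{A1}--\ref{A3}, the conclusion of Theorem~\ref{th:main} holds for the recursion \eqref{eq:AMPsym} with the parameters \eqref{eq:SEsym}.
\end{theorem}
\begin{proof}
In Theorem~\ref{th:main}, take $\Gamma_k=\Lambda_k/\sqrt2$ and give both indices $k$ and $-k$ the weight $A_k^t/\sqrt2$. Then \eqref{eq:AMP} becomes \eqref{eq:AMPsym}, and \eqref{eq:SE}--\eqref{eq:onsager} become \eqref{eq:SEsym}.
\end{proof}

\section{Conclusion and discussion}

We have derived both SE theorems of \cite{rossetti} from a representation of the noise and a compactness argument. The spike, the several views and the asymmetry need no separate reductions, because they are terms of the single identity \eqref{eq:error}. That identity expresses the error of the next iterate through finitely many inner products, so no error is ever multiplied by the noise matrix. This is why neither its operator norm nor the stability of the recursion enters.

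Lemma~\ref{lem:substitution} cannot be replaced by a proof that the Gram--Schmidt coefficients converge, since that is false under \ref{A1}--\ref{A3}. Take $d=1$, $\bX=0$, the constant denoisers $f_t\equiv\bm1$, and any $\bM^0$ of Euclidean norm one. The normalized Gram matrix of $(\bM^0,\bM^1)$ tends to $\operatorname{diag}(0,1)$. The Gram--Schmidt coordinates of $\bM^1/\sqrt n$ are $(\cos\theta_n,\sin\theta_n)$, where $\theta_n$ is the angle between $\bM^0$ and $\bm1$, and this angle may be random or oscillate with $n$.

Like the theorem it proves, our argument concerns a fixed number of iterations and gives no rate. Quantitative bounds, under further assumptions, are found in \cite{reeves2025,liwei,cakmak}.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

Fix $T$, put $r\coloneqq Td$, and let $n\ge r$. Two routine Gaussian facts, Lemmas~\ref{lem:concentration} and~\ref{lem:stein}, are proved in Appendix~\ref{app:useful}.

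\subsection{Generating the noise}

The theorem depends only on the joint law of the signal, the initialization and the noise, so we may construct the noise as we please. Let $\xi_{a,j}$, $a\in\cA$, $j\in[n]$, be i.i.d.\ $\Normal(0,I_n)$ vectors independent of $(\bX,\bM^0)$. Let $\cF_j$ be generated by $\bX$, $\bM^0$ and all $\xi_{a,i}$ with $i\le j$. Write $\bXi_a\coloneqq(\xi_{a,1},\dotsc,\xi_{a,r})\in\R^{n\times r}$ and $\bXi\coloneqq(\bXi_a)_{a\in\cA}$.

\begin{lemma}\label{lem:noise}
Let $u_1,\dotsc,u_n$ be a random orthonormal basis of $\R^n$ such that $u_j$ is $\cF_{j-1}$-measurable. Put $\bU\coloneqq(u_1,\dotsc,u_r)$, $\bP_j\coloneqq I_n-\sum_{i<j}u_iu_i^\top$ and
\begin{align}
 \bW_k\coloneqq\sum_{j=1}^n\left(\bP_j\xi_{k,j}u_j^\top+u_j\xi_{-k,j}^\top\bP_{j+1}\right),\qquad k\in[K].
 \label{eq:W}
\end{align}
Then $\bW_1,\dotsc,\bW_K$ are standard Gaussian matrices, independent of each other and of $(\bX,\bM^0)$. Moreover,
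\begin{align}
 \bW_a\bU=\bXi_a+\bU\bXi_{-a}^\top\bU-\bU\bE_a,\qquad a\in\cA,
 \label{eq:WU}
\end{align}
where each entry of the $r\times r$ matrix $\bE_a$ has law $\Normal(0,1)$.
\end{lemma}

\begin{proof}
Let $\bW_k^{(j)}$ be the sum of the terms of \eqref{eq:W} with index at least $j$. We show by downward induction that, given $\cF_{j-1}$, the family $(\bW_k^{(j)})_k$ has the law of $(\bP_j\bW_k'\bP_j)_k$, where the $\bW_k'$ are fresh independent standard Gaussian matrices. For $j=n+1$ both families vanish. Suppose the claim holds for $j+1$. The law of $(\bW_k^{(j+1)})_k$ given $\cF_j$ then depends only on $\bP_{j+1}$, which is $\cF_{j-1}$-measurable. Given $\cF_{j-1}$, this family therefore has the same law and is independent of $(\xi_{a,j})_a$. Still given $\cF_{j-1}$, fix an orthonormal basis of the range of $\bP_j$ that starts with $u_j$. In this basis the three terms of
\begin{align*}
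 \bW_k^{(j)}=\bP_j\xi_{k,j}u_j^\top+u_j\xi_{-k,j}^\top\bP_{j+1}+\bW_k^{(j+1)}
\end{align*}
fill the first column, the rest of the first row, and the remaining block with independent $\Normal(0,1)$ entries, independently over $k$. This proves the claim, and $j=1$ gives the first assertion.

Next, let $\mathcal I=[j-1]$ if $a>0$ and $\mathcal I=[j]$ if $a<0$. Multiplying \eqref{eq:W} or its transpose by $u_j$ gives
\begin{align}
 \bW_au_j=\xi_{a,j}+\sum_{i\in\mathcal I}u_i\left(\xi_{-a,i}^\top u_j-\xi_{a,j}^\top u_i\right).
 \label{eq:Wu}
\end{align}
This is column $j$ of \eqref{eq:WU}, with $[\bE_a]_{ij}=\xi_{a,j}^\top u_i$ for $i\in\mathcal I$ and $[\bE_a]_{ij}=\xi_{-a,i}^\top u_j$ for $i\in[r]\setminus\mathcal I$. Either way the entry has the form $\xi_{b,m}^\top u_l$ with $l\le m$. It is $\Normal(0,1)$ because the unit vector $u_l$ is independent of $\xi_{b,m}$.
\end{proof}

We choose the $u_j$ by applying Gram--Schmidt to the $r$ columns of $(\bM^0,\dotsc,\bM^{T-1})$, in order. If the $j$-th column lies in the span of $u_1,\dotsc,u_{j-1}$, or if $j>r$, we use in its place the first standard basis vector outside that span.

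This definition is not circular. The vectors $u_1,\dotsc,u_d$ depend only on $\bM^0$. Once $u_1,\dotsc,u_{td}$ are chosen, their span contains the columns of $\bM^{t-1}$. The products $\bW_a\bM^{t-1}$ are then given by \eqref{eq:Wu}, which involves only vectors with index at most $td$. Hence $\bX^t$, $\bM^t$ and the next $d$ basis vectors are determined and $\cF_{td}$-measurable, as Lemma~\ref{lem:noise} requires. We work with this realization from now on.

For $0\le t<T$, define the coefficient matrices $\bR^t\coloneqq\bU^\top\bM^t/\sqrt n\in\R^{r\times d}$. They satisfy
\begin{align}
 \bM^t=\sqrt n\,\bU\bR^t;\qquad(\bR^s)^\top\bR^t=\frac1n(\bM^s)^\top\bM^t.
 \label{eq:R}
\end{align}

\subsection{Substituting random coefficients}

\begin{lemma}\label{lem:substitution}
Fix $m\le r$ and $Q\in\PSD^m$, and let $\cC(Q)\coloneqq\{\rho\in\R^{r\times m}:\rho^\top\rho=Q\}$. Let $g_n:\R^{r\times m}\to\R$ be random functions whose Lipschitz constants on each fixed ball are $O_p(1)$. If $g_n(\rho)\parrow0$ for every fixed $\rho\in\cC(Q)$, then $g_n(\bR_n)\parrow0$ for any random matrices with $\bR_n^\top\bR_n\parrow Q$, however they depend on $g_n$.
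\end{lemma}

\begin{proof}
Given $\epsilon\in(0,1)$, cover the compact set $\cC(Q)$ by open balls of radius $\epsilon$ centered at $\rho_1,\dotsc,\rho_N\in\cC(Q)$. On the closed set outside these balls, the function $\|\rho^\top\rho-Q\|_F$ is continuous, positive, and tends to infinity with $\|\rho\|_F$, so it is bounded away from zero. With probability tending to one, $\bR_n$ thus lies in one of the balls, and then
\begin{align*}
 |g_n(\bR_n)|\le\max_{l\le N}|g_n(\rho_l)|+\epsilon L_n.
\end{align*}
Here $L_n=O_p(1)$ is the Lipschitz constant of $g_n$ on $\{\|\rho\|_F\le1+\sqrt{\tr Q}\}$, which does not depend on $\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

For $t\in[T]$, write $Q^{[t]}\coloneqq(Q^{s,s'})_{0\le s,s'<t}$ and $\bR^{[t]}\coloneqq(\bR^0,\dotsc,\bR^{t-1})$. For $\rho=(\rho^0,\dotsc,\rho^{t-1})\in\R^{r\times td}$, define
\begin{align}
 \bH^s(\rho)\coloneqq\bX K^s+\sum_a\bXi_a\,\rho^{s-1}(A_a^s)^\top,\qquad s\in[t].
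 \label{eq:Hrho}
\end{align}
We write $\bH^s(\bR)$ for the value at $\rho^{s-1}=\bR^{s-1}$. For fixed $\rho$, the sums in \eqref{eq:Hrho} are independent of $(\bX,\bM^0)$ and have i.i.d.\ centered Gaussian rows, with covariance blocks $\sum_aA_a^s(\rho^{s-1})^\top\rho^{s'-1}(A_a^{s'})^\top$. Comparing with \eqref{eq:SE},
\begin{align}
 \big(\bX,\bM^0,\bH^1(\rho),\dotsc,\bH^t(\rho)\big)\overset{\mathrm d}{=}\big(\bX,\bM^0,\bH^1,\dotsc,\bH^t\big)\qquad\text{for every fixed }\rho\in\cC(Q^{[t]}).
 \label{eq:law}
\end{align}

\subsection{The induction}

We prove the following statement for $t=0,\dotsc,T$; it is empty for $t=0$.
\begin{align}
 (\bR^{[t]})^\top\bR^{[t]}\parrow Q^{[t]}\qquad\text{and}\qquad\|\bX^s-\bH^s(\bR)\|_n\parrow0\quad\text{for all }s\in[t].
 \tag{$\mathrm I_t$}\label{eq:ind}
\end{align}

\paragraph{Step 1: reduction to fixed coefficients.}
Assume \eqref{eq:ind} with $t\ge1$. Let $\psi_n$ be uniformly PL, and let $c_n(\rho)$ be deterministic and Lipschitz in $\rho$, uniformly in $n$. We claim that if
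\begin{align}
 g_n(\rho)\coloneqq\psi_n\big(\bX,\bM^0,\bXi,\bH^1(\rho),\dotsc,\bH^t(\rho)\big)-c_n(\rho)\parrow0\qquad\text{for every fixed }\rho\in\cC(Q^{[t]}),
 \label{eq:fixed}
\end{align}
then
\begin{align}
 \psi_n\big(\bX,\bM^0,\bXi,\bX^1,\dotsc,\bX^t\big)-c_n(\bR^{[t]})\parrow0.
 \label{eq:random}
\end{align}
Indeed, $\|\bX\|_n$, $\|\bM^0\|_n$ and $\|\bXi\|_n$ are $O_p(1)$. By \eqref{eq:PL} and \eqref{eq:Hrho}, the Lipschitz constant of $g_n$ on any fixed ball is $O_p(1)$ as well, so Lemma~\ref{lem:substitution} gives $g_n(\bR^{[t]})\parrow0$. Since $\|\bR^{[t]}\|_F^2\parrow\tr Q^{[t]}$, we have $\|\bH^s(\bR)\|_n=O_p(1)$. By \eqref{eq:PL} and \eqref{eq:ind}, we may therefore replace each $\bH^s(\bR)$ by $\bX^s$, which yields \eqref{eq:random}.

\paragraph{Step 2: inner products.}
Assume \eqref{eq:ind} with $0\le t<T$. We show that, for $0\le s\le t$ and $a\in\cA$,
\begin{align}
 \frac1n\bX^\top\bM^t\parrow F^t;\qquad
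 \frac1n(\bM^s)^\top\bM^t\parrow Q^{s,t};\qquad
 \bDelta_a^t\coloneqq\frac1n\bXi_a^\top\bM^t-\bR^{t-1}(D^tA_a^t)^\top\parrow0.
 \label{eq:limits}
\end{align}
Here and below, terms containing $\bR^{-1}$ or $\bM^{-1}$ (time index $-1$) are omitted. For $t=0$, the first two limits are \ref{A3}, and the third follows from $\E[\|\bDelta_a^0\|_F^2\mid\bM^0]=r\|\bM^0\|_n^2/n$.

Let $t\ge1$. Taking $\bH=\bH'=0$ in \ref{A2} shows that $\|f_s(0)\|_n$ is bounded for each $s\ge1$. The entries of the three normalized products in \eqref{eq:limits} are thus uniformly PL functions of $(\bX,\bM^0,\bXi,\bX^1,\dotsc,\bX^t)$. Since $D^t$ is bounded, Step 1 reduces \eqref{eq:limits} to the same limits with $\bR^{[t]}$ replaced by a fixed $\rho\in\cC(Q^{[t]})$ and each $\bX^s$ replaced by $\bH^s(\rho)$.

After this replacement, the product involving $\bM^0$ converges to $Q^{0,t}$ by \eqref{eq:law} and \ref{A3}. The other products are uniformly PL in $(\bX,\bXi)$, so by Lemma~\ref{lem:concentration} it suffices to compute their means. The first two means tend to $F^t$ and $Q^{s,t}$ by \eqref{eq:law} and \eqref{eq:overlaps}. For the third, note that $\bH^t(\rho)=\bX K^t+\bXi C$, where $C$ stacks the blocks $\rho^{t-1}(A_a^t)^\top$ and $C^\top C=\Sigma^{t,t}$. Block $a$ of the identity in Lemma~\ref{lem:stein} reads
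\begin{align*}
 \frac1n\E\!\left[\bXi_a^\top f_t(\bH^t(\rho))\right]=\rho^{t-1}(D^tA_a^t)^\top.
\end{align*}
This proves \eqref{eq:limits}.

\paragraph{Step 3: the next iterate.}
By \eqref{eq:R}, the second limit in \eqref{eq:limits} extends the first half of \eqref{eq:ind} to $t+1$. For the second half, \eqref{eq:R} and \eqref{eq:WU} give
\begin{align*}
 \frac1{\sqrt n}\bW_a\bM^t=\bW_a\bU\bR^t
 &=\bXi_a\bR^t+\sqrt n\,\bU\left(\frac1n\bXi_{-a}^\top\bM^t\right)-\bU\bE_a\bR^t\\
 &=\bXi_a\bR^t+\bM^{t-1}(D^tA_{-a}^t)^\top+\bU\left(\sqrt n\,\bDelta_{-a}^t-\bE_a\bR^t\right).
\end{align*}
Multiply by $(A_a^{t+1})^\top$ and sum over $a$. The middle terms add up to $\bM^{t-1}(B^t)^\top$, which is exactly the correction subtracted in \eqref{eq:AMP}. Adding the signal part of $\bY_a$ and using the definition of $K^{t+1}$, we obtain
\begin{align}
 \bX^{t+1}-\bH^{t+1}(\bR)=\sum_a\left\{\bX\Gamma_a\left(\frac1n\bX^\top\bM^t-F^t\right)+\sqrt n\,\bU\left(\bDelta_{-a}^t-\frac{\bE_a\bR^t}{\sqrt n}\right)\right\}(A_a^{t+1})^\top.
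 \label{eq:error}
\end{align}
We have $\|\sqrt n\,\bU V\|_n=\|V\|_F$ for every $V\in\R^{r\times d}$, and $\|\bX\|_n$, $\|\bE_a\|_F$ and $\|\bR^t\|_F$ are $O_p(1)$. By \eqref{eq:limits}, the $\|\cdot\|_n$ norm of \eqref{eq:error} tends to zero in probability. This proves $(\mathrm I_{t+1})$ and completes the induction.

\paragraph{Step 4: test functions.}
Apply Step 1 with $t=T$, with $\psi_n=\phi_n$ (ignoring the arguments $\bM^0$ and $\bXi$), and with the constant $c_n=\E[\phi_n(\bX,\bH^1,\dotsc,\bH^T)]$. Condition \eqref{eq:fixed} holds by Lemma~\ref{lem:concentration} and \eqref{eq:law}, and \eqref{eq:random} is the assertion of Theorem~\ref{th:main}. \qed

\section{Useful results}\label{app:useful}

We use two classical facts about a standard Gaussian vector $\xi$. The Poincar\'e inequality states that $\Var(g(\xi))\le\E\|\nabla g(\xi)\|^2$ for locally Lipschitz $g$ with polynomially bounded gradient; see \cite[Theorem 3.20]{boucheron} for smooth $g$, from which this case follows by mollification. Integration by parts states that $\E[\xi_lg(\xi)]=\E[\partial_lg(\xi)]$ for Lipschitz $g$ \cite{stein}. In both lemmas below, $m$ is fixed and $\bXi$ is an $n\times m$ standard Gaussian matrix independent of $\bX$.

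\begin{lemma}\label{lem:concentration}
Under \ref{A1}, every uniformly PL sequence satisfies $\psi_n(\bX,\bXi)-\E[\psi_n(\bX,\bXi)]\parrow0$.
\end{lemma}

\begin{proof}
Let $\psi_n$ satisfy \eqref{eq:PL}. The expectation exists because \ref{A1} applies to $\|\cdot\|_n^p$. Each moment of $\|\bXi\|_n$ is bounded in $n$, so averaging \eqref{eq:PL} shows that $\zeta_n(x)\coloneqq\E[\psi_n(x,\bXi)]$ is uniformly PL. By \ref{A1}, $\zeta_n(\bX)-\E[\psi_n(\bX,\bXi)]\parrow0$. The Euclidean gradient of $z\mapsto\psi_n(x,z)$ has norm at most $Ln^{-1/2}(1+2\|(x,z)\|_n^{p-1})$. The Poincar\'e inequality thus gives, for a constant $c$,
\begin{align*}
 \Var\big(\psi_n(\bX,\bXi)\mid\bX\big)\le\frac cn\left(1+\|\bX\|_n^{2p-2}\right)\parrow0.
\end{align*}
Chebyshev's inequality, conditionally on $\bX$, yields $\psi_n(\bX,\bXi)-\zeta_n(\bX)\parrow0$.
\end{proof}

\begin{lemma}\label{lem:stein}
If $C\in\R^{m\times d}$ is deterministic and $C^\top C=\Sigma^{t,t}$, then
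\begin{align}
 \frac1n\E\!\left[\bXi^\top f_t(\bX K^t+\bXi C)\right]=C(D^t)^\top.
 \label{eq:stein}
\end{align}
\end{lemma}

\begin{proof}
The matrix $\bH=\bX K^t+\bXi C$ has the law of $\bH^t$. If $f_t$ is almost surely differentiable there, integration by parts given $\bX$ and the chain rule show that
\begin{align*}
 \E\big[\bXi_{il}\,[f_t(\bH)]_{ij}\big]=\sum_{k=1}^dC_{lk}\,\E\!\left[\frac{\partial[f_t]_{ij}}{\partial h_{ik}}(\bH)\right].
\end{align*}
Averaging over $i\in[n]$ gives entry $(l,j)$ of \eqref{eq:stein}. Otherwise, do the same computation for $\bH+\epsilon\bZ'$ given $(\bX,\bZ')$, and let $\epsilon\downarrow0$ along the sequence that defines $D^t$ in Remark~\ref{rem:conventions}. The left side converges to that of \eqref{eq:stein} because $f_t$ is Lipschitz.
\end{proof}

\end{document}
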